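\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\spn}{span}

\title{A Short Proof of Conjugate Gradient Step Halving for\\
Second-Order Sparsification with Constrained Right-Hand Sides}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Klockiewicz, Cambier, Humble, Tchelepi,
and Darve on two-level preconditioners. The theorem compares Conjugate Gradient,
in exact arithmetic and with a zero initial guess, on the matrices
$A_1=\left(\begin{smallmatrix} I & C\\ C^\top & I\end{smallmatrix}\right)$ and
$A_2=\operatorname{diag}(I,\,I-C^\top C)$, where $\|C\|_2<1$. If the first block
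$b_1$ of the right-hand side satisfies $C^\top b_1=0$, then residual $2k$ of the
first run equals residual $k$ of the second. Our proof reads this off the
residuals of the Richardson iteration. Those of $A_2$ are every other one of
those of $A_1$, and the skipped vectors are orthogonal to the retained ones.
The only fact quoted about Conjugate Gradient is the Galerkin condition.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A large sparse symmetric positive definite (SPD) system
\[
  Ax=b, \qquad A\in\mathbb{R}^{n\times n}, \qquad b\in\mathbb{R}^n
\]
can be solved by Conjugate Gradient (CG) \cite{HS}, with a hierarchical
approximate factorization such as \cite{spaND} as the preconditioner.
These factorizations stay sparse by discarding small blocks.
To see the effect of one such step, suppose that a change of basis has brought
$A$ to the form
\[
  A=\begin{pmatrix} I & E\\ E^\top & \widehat L\widehat L^\top\end{pmatrix}
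\]
with $E$ small. The \emph{first-order scheme} discards $E$. The \emph{full
second-order scheme} of Klockiewicz, Cambier, Humble, Tchelepi, and Darve
\cite{KCHTD} discards only the Schur complement update $E^\top E$.
The resulting two-level preconditioners are $L_iL_i^\top$, where
\[
  L_1=\begin{pmatrix} I & 0\\ 0 & \widehat L\end{pmatrix}, \qquad
  L_2=\begin{pmatrix} I & 0\\ E^\top & \widehat L\end{pmatrix}.
\]
With $C=E\widehat L^{-\top}$, the preconditioned matrices
$A_i=L_i^{-1}AL_i^{-\top}$ are
\begin{equation}\label{eq:A12}
  A_1=\begin{pmatrix} I & C\\ C^\top & I\end{pmatrix}, \qquad
  A_2=\begin{pmatrix} I & 0\\ 0 & I-C^\top C\end{pmatrix}.
\end{equation}
Theorem~2.4 of \cite{KCHTD} states that $2k$ steps of CG on $A_1$ and $k$ steps
on $A_2$, both started from zero, give the same residual, provided that the first
block $b_1$ of the common right-hand side satisfies $C^\top b_1=0$.

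We prove this theorem by looking at the Richardson iteration
$x\leftarrow x+(b-Ax)$. For that iteration the factor of two is visible as soon
as the residuals are written down. Each CG residual is obtained from the
Richardson residuals by an orthogonalization, and the factor of two survives it.

\subsection{Context}
The matrix $A_1$ is 2-cyclic (it has ``Property~A''), and the factor of two for
such matrices is classical. Reid \cite{Reid} showed that half of the work in CG
can be saved when one block of the initial residual vanishes, because the
residuals then alternate between the blocks. For the equivalence with CG on the
Schur complement, see Hageman, Luk, and Young \cite{HLY} and the book \cite{HY}.
This is the case $b_1=0$ of the theorem. The same parity idea appears in the
theory of orthogonal polynomials for symmetric measures \cite{Chihara}.
Southworth, Sivas, and Rhebergen \cite{SSR} use the square of the block Jacobi
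iteration matrix to obtain a factor of two in convergence bounds, also for
nonsymmetric systems. That CG can be recovered from the Richardson iteration is
the equivalence of CG with minimal polynomial extrapolation, see Sidi
\cite{Sidi}. We borrow both the parity idea and this equivalence.

\subsection{Contributions}
What we add is the way these two ideas are combined.
\begin{enumerate}
\item We prove \cite[Theorem~2.4]{KCHTD} under its original hypotheses
  ($\|C\|_2<1$, $C^\top b_1=0$, zero initial guess, exact arithmetic) and for
  every $k\ge 0$. The proof constructs no iterate and uses neither the CG
  recurrences nor a spectral decomposition.
\item Under the same hypotheses, the same argument identifies the odd-numbered
  residuals for $A_1$, which the theorem does not describe.
\end{enumerate}
Section~\ref{sec:main} contains the proof and compares it with the earlier ones.
Section~\ref{sec:conclusions} concludes.

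\section{First- and second-order residuals using the Richardson iteration}
\label{sec:main}
Throughout, CG is run in exact arithmetic from the initial guess zero. Once it
reaches the solution, all later iterates are taken to equal the solution.

\subsection{Residuals of a general SPD system}
We use the textbook description of CG by the Galerkin condition
\cite[Chapter~6]{Saad}: if $A$ is SPD and $m\ge0$, then the $m$-th iterate for
$Ax=b$ is the unique vector $x_m$ with
\begin{equation}\label{eq:galerkin}
  x_m\in\mathcal K_m=\spn\{A^jb : 0\le j<m\}, \qquad
  r_m=b-Ax_m\perp\mathcal K_m .
\end{equation}
The \emph{Richardson residuals} of the system are $v_j=(I-A)^jb$, $j\ge0$.
An \emph{affine combination} is a linear combination whose coefficients sum to
one. In these terms, \eqref{eq:galerkin} reads as follows.

\begin{prop}[cf.\ \cite{Sidi}]\label{prop:affine}
Let $A$ be SPD. The CG residual $r_m$ is the only vector that is an affine
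combination of $v_0,\dots,v_m$ and is orthogonal to $v_0,\dots,v_{m-1}$.
\end{prop}

\begin{proof}
The vectors $v_0,\dots,v_{m-1}$ span $\mathcal K_m$, since $(1-t)^j$ has degree
$j$. As $-Av_j=v_{j+1}-v_j$, we get
$b-A\mathcal K_m=v_0+\spn\{v_{j+1}-v_j : 0\le j<m\}$, which is the set of affine
combinations of $v_0,\dots,v_m$. Now apply \eqref{eq:galerkin}.
\end{proof}

\subsection{The step count is halved}

\begin{theorem}[{\cite[Theorem~2.4]{KCHTD}}]\label{thm:main}
Let $C\in\mathbb{R}^{n_1\times n_2}$ with $\|C\|_2<1$, so that the matrices
$A_1$ and $A_2$ in \eqref{eq:A12} are SPD. Let
$b=\left(\begin{smallmatrix} b_1\\ b_2\end{smallmatrix}\right)$ with
$C^\top b_1=0$, and let $r^{(i)}_k$ be the $k$-th CG residual for $A_ix=b$,
started from zero. Then
\[
  r^{(1)}_{2k}=r^{(2)}_k \qquad\text{for all } k\ge0 .
\]
\end{theorem}

\begin{proof}
We have
$I-A_1=\left(\begin{smallmatrix} 0 & -C\\ -C^\top & 0\end{smallmatrix}\right)$
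and $C^\top b_1=0$, so the Richardson residuals $v_0,v_1,v_2,\dots$ of $A_1x=b$
are
\begin{equation}\label{eq:list}
  \begin{pmatrix} b_1\\ b_2\end{pmatrix},\
  \begin{pmatrix} -Cb_2\\ 0\end{pmatrix},\
  \begin{pmatrix} 0\\ C^\top C\,b_2\end{pmatrix},\
  \begin{pmatrix} -C(C^\top C)\,b_2\\ 0\end{pmatrix},\
  \begin{pmatrix} 0\\ (C^\top C)^2\,b_2\end{pmatrix},\ \dots
\end{equation}
The even terms $v_0,v_2,\dots$ are the Richardson residuals of $A_2x=b$, since
$I-A_2=\left(\begin{smallmatrix} 0 & 0\\ 0 & C^\top C\end{smallmatrix}\right)$.
They are orthogonal to all the odd terms, by the zero blocks and, for $v_0$, by
$b_1^\top C=0$.

By Proposition~\ref{prop:affine} for $A_2$, the vector $r^{(2)}_k$ is an affine
combination of $v_0,v_2,\dots,v_{2k}$ and is orthogonal to
$v_0,v_2,\dots,v_{2k-2}$. Being a combination of even terms, it is also
orthogonal to $v_1,v_3,\dots,v_{2k-1}$. By Proposition~\ref{prop:affine} for
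$A_1$, it is $r^{(1)}_{2k}$.
\end{proof}

Linear independence of the $v_j$ was never used, so rank-deficient $C$ and early
termination of CG need no separate treatment.

\begin{remark}
Under the hypotheses of Theorem~\ref{thm:main}, let $s_k$ be the $k$-th CG
residual for the SPD system $(I-CC^\top)y=-Cb_2$. The Richardson residuals of
this system are the upper blocks of the odd terms in \eqref{eq:list}.
By Proposition~\ref{prop:affine}, the vector
$\left(\begin{smallmatrix} s_k\\ 0\end{smallmatrix}\right)$ is an affine
combination of $v_1,v_3,\dots,v_{2k+1}$ orthogonal to $v_1,v_3,\dots,v_{2k-1}$.
It is also orthogonal to all the even terms, and so
$r^{(1)}_{2k+1}=\left(\begin{smallmatrix} s_k\\ 0\end{smallmatrix}\right)$.
\end{remark}

\subsection{Contrast with related work}
The closest proof is the original one \cite[Appendix~A]{KCHTD}, which also rests
on \eqref{eq:galerkin} and on an interlaced spanning sequence. With
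$F=I-C^\top C$, it introduces the two families
\[
  u_j=\begin{pmatrix} b_1\\ F^jb_2\end{pmatrix}, \qquad
  w_j=\begin{pmatrix} b_1-CF^jb_2\\ F^jb_2\end{pmatrix}
\]
and takes three steps, each of which disappears here.
\begin{enumerate}
\item It shows that $u_0,w_0,u_1,w_1,\dots$ generate the Krylov subspaces of
  $A_1$, by alternating the identities $w_j=(2I-A_1)u_j$ and $A_1w_j=u_{j+1}$.
  Our sequence consists of the powers of the single matrix $I-A_1$ applied to
  $b$, so there is no auxiliary family to find.
\item It expands the iterate for $A_2$ in the $u_j$, moves the coefficients to
  the $w_j$ to build a candidate iterate for $A_1$, and computes both residuals.
  We use only that an affine combination of a subsequence is an affine
  combination of the whole sequence.
\item It derives orthogonality to the $w_j$ from orthogonality to the $u_j$ and
  a further calculation with the expanded residual. Unlike the $u_j$ and $w_j$,
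  our even and odd terms are orthogonal to each other from the start.
\end{enumerate}

The classical route for $b_1=0$, which goes back to \cite{Reid,HLY}, works with
the three-term form of CG. An induction shows that the residuals alternate
between the blocks and that one of the two recurrence parameters is always $1$.
One then eliminates every other residual and identifies the combined recurrence
with CG on the Schur complement. We observe the alternation in \eqref{eq:list}
instead, where there are no parameters to track and nothing to eliminate.

One could also deduce the theorem from the relation $P_{2k}(t)=Q_k(t^2)$ between
the monic orthogonal polynomials of a symmetric measure and those of its image
under $t\mapsto t^2$ \cite[Chapter~I]{Chihara}. Checking that the two spectral
measures are related in this way already takes the observations that follow
\eqref{eq:list}. One must then still pass between CG and orthogonal polynomials,
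match the normalizations, and treat termination.

\section{Conclusions}
\label{sec:conclusions}
When $\|C\|_2<1$ and $C^\top b_1=0$, the second-order scheme skips every other
Richardson residual of the first-order scheme, and the skipped vectors are
orthogonal to the others. Together with the Galerkin condition, this gives the
exact halving of the CG step count. Like the original theorem, the result
concerns the two-level systems \eqref{eq:A12}, with a zero initial guess and in
exact arithmetic. We make no claim about the approximate halving observed in
\cite{KCHTD} for multilevel preconditioners and general right-hand sides.

\end{document}
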